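# A Gradient-Free Distributed Method with Exact Geometric Convergence and Perfect Privacy for Convex Sum of Arbitrary Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider agents on a directed graph who minimize a convex Lipschitz sum of local costs, each of which is available only through its values. Pang and Hu proved that a Gaussian-smoothing method reaches a neighborhood of the optimum when every local cost is Lipschitz. We give a method that converges to an exact minimizer, with probability 1 and in mean square, and whose optimality gap decays geometrically. The local costs may be arbitrary, and their sum need not be smooth or strongly convex. In each round, an agent uses at most one function value and sends one bit on each outgoing link. The method is also perfectly private: a coalition that does not disconnect the network learns nothing about the other costs beyond their sum. A worst-case example shows that the time constant has the optimal dependence on the dimension, up to logarithmic factors.

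## I. Introduction

Most distributed methods for convex problems use the convexity of every local cost. This property is lost when the agents disguise their costs before optimizing, although the global cost is unchanged. Pang and Hu [1] studied this situation for $n$ agents with $\hat D$-Lipschitz costs on $\mathbb R^m$ and no access to gradients. Their main result [1, Theorem 2] states that the iterates converge to a minimizer of a smoothed problem. The limiting optimality gap is at most $2n\sqrt m\,\mu\hat D$, where $\mu$ is the smoothing parameter, and no rate is given. We remove the residual gap and all assumptions on the local costs, and obtain a geometric rate over one-bit links together with an exact privacy guarantee.

### A. Motivating Example

Let two agents hold $f_1=f+\varphi$ and $f_2=-\varphi$, where $f(x)=\max\{x,-2x\}$ and $\varphi$ is a mask. Three difficulties are already visible.

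First, the Gaussian smoothing of $f$ is minimized at about $0.43\mu$, so the residual gap of [1] does occur. Its bound also worsens as the mask becomes steeper.

Second, at accuracy $\varepsilon$, the leading $\log(1/\varepsilon)$ digits of $f_1(x)$ and $f_2(x)$ typically cancel. If these digits are transmitted, a method that needs $\log(1/\varepsilon)$ values sends order $\log^2(1/\varepsilon)$ bits. Over links of fixed capacity, its error after $k$ rounds is then $e^{-c\sqrt k}$.

Third, ordinary rounding leaks information even when the rounded values are added securely. The pairs $(0.4,0.4)$ and $(0.8,0)$ have equal sums, but their rounded entries add up to $0$ and $1$.

### B. Literature Review

Convex sums of smooth non-convex costs were treated in [2], and with geometric rates under strong convexity in [3]. For non-smooth convex local costs, exact gradient-free convergence was obtained in [4], and first-order complexity bounds polynomial in $1/\varepsilon$ in [5]. For general non-smooth non-convex costs, [6] gives polynomial bounds for approximate stationarity. All these methods exchange real vectors.

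With quantized messages, geometric convergence is known under smoothness and strong convexity [7], [8]. Without these conditions, Tsitsiklis and Luo [9] gave a two-agent protocol whose bit count is quadratic in $\log(1/\varepsilon)$ in general dimension. Ghadiri et al. [10, Theorem 1.13] obtained a count linear in $\log(1/\varepsilon)$ in the blackboard model. Their method needs subgradients and convex local costs, so that an agent can produce a valid cut alone.

In the centralized setting, Protasov [11] needs $O(m^2\log(2m)\log(1/\varepsilon))$ exact values; see also [12]. Running such a method over a spanning tree gives a geometric rate with real-valued messages, but meets the second difficulty above when messages are finite. Near-quadratic lower bounds are known for exact values [13], [14] and for certain binary oracles [15].

Random pads allow secure summation [16], and random affine masks give statistical privacy in distributed optimization [17]. We know of no earlier method that converges geometrically over finite-capacity links under the assumptions of [1]. We also know of none that does so with perfect privacy for real-valued costs, even convex ones.

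This paper makes three contributions.

1. **Problem setup.** Only the sum is assumed convex and Lipschitz. Masks of any size or regularity leave all our bounds unchanged.
2. **Algorithm.** We construct a short measurement of the global cost whose law depends on the local costs only through their sum. We combine it with a cutting-plane scheme that recovers from incorrect measurements. This yields perfect privacy (Theorem 1).
3. **Results.** The iterates converge to an exact minimizer, and the expected gap is at most $3e^{-k/\tau}$ after an explicit transient (Theorem 2). Up to logarithms, $\tau=m(m+\Delta)$, where $\Delta$ is the diameter. The term $m^2$ is necessary (Theorem 3).

Several ingredients are borrowed. Our quantizer rests on the band-limiting principle of Widrow's quantization theory [18]. We use linear fingerprints of sums [19], pads [16], separation by randomized finite differences [12], backtracking under noisy tests [20], and Newman's removal of shared randomness [21]. The lower bound adapts the idea of hiding a hard function near a random subspace [22].

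Sec. II defines the problem, Sec. III presents the method and its analysis, and Sec. IV gives the worst-case example.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and $e_j$ is the $j$-th coordinate vector. The distance from $s\in\mathbb R$ to the nearest integer is $|s|_{\mathbb T}$. For an ellipsoid $E=o+A\mathbb B$, we write $rE=o+rA\mathbb B$. Throughout, $d=m+1$.

## II. Problem Formulation

This section states the model and two tools.

### A. Problem Definition

The agents $\mathcal V=\{1,\dots,n\}$ communicate over a directed graph $\mathcal G$ in order to solve

$$\min_{x\in\mathbb R^m} f(x)=\sum_{i=1}^n f_i(x).$$

As in [1], the solution set is non-empty. Let $x^\star$ be its point of least norm, and let $f^\star=f(x^\star)$.

**Assumption 1.** $\mathcal G$ is strongly connected, with diameter $\Delta$.

**Assumption 2.** The sum $f$ is convex and $D$-Lipschitz. The functions $f_i:\mathbb R^m\to\mathbb R$ are otherwise arbitrary.

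The assumptions of [1] imply these with $D=n\hat D$. The agents know neither $D$ nor a bound on $\|x^\star\|$. Each agent subtracts $f_i(0)$ from its cost, so we may assume $f(0)=0$.

In a *round*, agent $i$ may evaluate $f_i$ once and sends one bit to each out-neighbor. It has private randomness, and local computation is exact and is not counted.

Each agent knows $n$, its label and the labels of its neighbors. By flooding the adjacency matrix entry by entry, all agents learn $\mathcal G$ within $n^3$ rounds. They then fix shortest-path trees into and out of agent 1. The round counter $k$ starts after this setup.

### B. Preliminaries

**Lemma 1** ([23, Theorem 4.1], [24, Theorem 3]). *Let the uniform distribution on a convex body $P\subset\mathbb R^d$ have mean $c$ and covariance $\Sigma$. Then:*

1. *$c+\Sigma^{1/2}\mathbb B\subseteq P\subseteq c+(d+1)\Sigma^{1/2}\mathbb B$;*
2. *for $a\ne0$, the halfspace $\{y:\langle a,y-c\rangle\le\|\Sigma^{1/2}a\|/5\}$ contains at most a fraction $1-1/e+1/5<2^{-1/4}$ of the volume of $P$.*

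Let $M\ge4$ be a power of two, and let $\mathbb T_M=\{0,1/M,\dots,(M-1)/M\}$ with addition modulo 1. Consider the Fejér kernel

$$\kappa(s)=\sum_{|\xi|<M/2}\Big(1-\frac{2|\xi|}{M}\Big)e^{2\pi\mathrm i\xi s}=\frac{2\sin^2(\pi Ms/2)}{M\sin^2(\pi s)}\ge0.$$

For $s\in\mathbb R$, the random quantizer $\mathcal Q(s)$ takes the value $a\in\mathbb T_M$ with probability $\kappa(a-s)/M$.

**Lemma 2.** *Let $Y=\sum_{i=1}^r\mathcal Q(s_i)$ with independent terms, and let $s=\sum_i s_i$. The law of $Y$ depends only on $r$ and on $s$ modulo 1. It is $M^2$-Lipschitz in $s$ in total variation, and $\mathbf E|Y-s|_{\mathbb T}^2\le r/(4M)$.*

*Proof.* For every integer $|\xi|\le M/2$, orthogonality of characters gives

$$\mathbf E\,e^{2\pi\mathrm i\xi\mathcal Q(s_i)}=(1-2|\xi|/M)\,e^{2\pi\mathrm i\xi s_i},$$

since no frequency of $\kappa$ other than $-\xi$ is congruent to $-\xi$ modulo $M$. The case $\xi=0$ shows that the probabilities add up to one. Multiplication and Fourier inversion give

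$$\mathbf P(Y=a)=\frac1M\sum_{|\xi|<M/2}(1-2|\xi|/M)^r e^{2\pi\mathrm i\xi(s-a)}.$$

This proves the first claim. Each of these $M$ probabilities has derivative at most $2M$ in absolute value, which proves the second. Finally,

$$8\,\mathbf E|Y-s|_{\mathbb T}^2\le1-\mathbf E\cos2\pi(Y-s)=1-(1-2/M)^r\le 2r/M.\qquad\square$$

## III. Main Results

We first describe the method and then establish its privacy and convergence.

### A. Randomized Gradient-Free Cutting-Plane Method

Let $C_0$ be a sufficiently large absolute integer, and set

$$\rho=30d^3,\quad\bar\rho=2d\rho^2,\quad S=4d\lceil\log_2(\rho\bar\rho)\rceil,\quad\delta=d^{-C_0},\quad\mu=\delta^5,\quad\gamma=\delta^7.$$

Let $M$ be the least power of two with $M\ge64n\gamma^{-6}$.

The method runs in epochs $\ell=1,2,4,\dots$, each of which starts afresh. In epoch $\ell$, put

$$R=d^\ell,\qquad V=\rho^{9\ell S},\qquad\Lambda=4V/\gamma^2,\qquad F(x)=f(x)+R^{-2}\|x\|.$$

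For $y=(x,z)\in\mathbb R^d$, define

$$G(y)=F(x)-z,\qquad C_t=[-R,R]^m\times[-R^3,t],\qquad K_t=\{y\in C_t:G(y)\le0\}.$$

**1) Private summation.** Suppose agent $i$ holds $s_i\in\mathbb R$. It sends a fresh uniform pad $r_{ij}\in\mathbb T_M$ to each out-neighbor $j$ and forms

$$w_i=\mathcal Q(s_i)-\sum_j r_{ij}+\sum_j r_{ji}.$$

The $w_i$ are added along the in-tree. Agent 1 broadcasts the result $Y=\sum_i\mathcal Q(s_i)$ along the out-tree.

Words are sent with the least significant bit first, so a node can forward each bit of its partial sum as soon as its children's corresponding bits arrive. Hence $b$ simultaneous summations take $O(b\log M+\Delta)$ rounds.

**2) Readings.** Suppose all agents know $y=(x,z)$ and $h>0$. To *read* $v=G(y)/h$, agent $i$ evaluates

$$s_i=\frac{\gamma}{4h}\Big(f_i(x)+\frac{R^{-2}\|x\|-z}{n}\Big).$$

The agents use a common multiplier $\theta\in\{0,1/\Lambda,\dots,(\Lambda-1)/\Lambda\}$. They privately sum the $s_i$ to obtain $Y$, represented in $[-1/2,1/2)$, and the $\theta s_i$ to obtain $Y'$. The reading is

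$$\hat v=\begin{cases}4Y/\gamma,&|Y'-\theta Y|_{\mathbb T}\le\gamma^2/2,\\ \infty,&\text{otherwise.}\end{cases}$$

We first analyze the method with independent uniform multipliers. Lemma 6 replaces them by a short seed broadcast by agent 1.

**3) Stages.** A *state* is a triple $(o,A,t)$ with $A$ invertible. It defines the ellipsoid $E=o+A\mathbb B$, its vertical radius $h=1/\|A^{-1}e_d\|$, and the *frame coordinates* $u=A^{-1}(y-o)$.

A stage maintains a state and a polytope $P$. A point $y$ *tests in* if $y\in P$ and the reading of $G(y)/h$ is at most $-\gamma$. Otherwise it *tests out*. No reading is taken when $y\notin P$.

Given an input state with ellipsoid $E_0$, set

$$U=o+A[-2\rho^2,2\rho^2]^d,\qquad P=U\cap C_t.$$

The set $U$ stays fixed during the stage. Reject unless all $2d$ points $o\pm dAe_j$ test in. Then repeat the following step $S$ times.

- **(a) Check.** Read $G(o)/h$, and reject unless the reading is finite and at least $-2\rho$. Compute the mean $c$ and covariance $\Sigma$ of $P$. Test the $2d$ points $c\pm\Sigma^{1/2}e_j/10$.
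- **(b) Recenter, if all test in.** Put $o'=c$, $A'=\Sigma^{1/2}/(20d^2)$ and $E'=o'+A'\mathbb B$. Let $t'$ be the maximum of $z$ on $2dE'$. Reject unless $E\subseteq\rho E'$. Otherwise adopt $(o',A',t')$ and intersect $P$ with $\{z\le t'\}$.
- **(c) Cut, otherwise.** Work in frame coordinates, and let $q$ be the first point that tested out. Agent 1 broadcasts a uniform $\omega\in\{0,\dots,\delta^{-3}-1\}^d$. Put $u=q+\mu\omega$.

  For each $a\in\{u,u+\mu e_1,\dots,u+\mu e_d\}$, in parallel, bisect $[0,2\bar\rho]$ a total of $\lceil\log_2(1/\gamma)\rceil$ times. At a midpoint $r$, keep the lower half if $a/r$ tests in, and the upper half otherwise. Let $\hat\phi(a)$ be the final upper endpoint.

  Put $g_j=(\hat\phi(u+\mu e_j)-\hat\phi(u))/\mu$, and intersect $P$ with $\{a:\langle g,a-q\rangle\le5\bar\rho\delta\}$.

After these steps, the stage *accepts* and returns its current state if

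$$\rho E\subseteq\operatorname{int}U\qquad\text{and}\qquad\operatorname{vol}E\le\rho^{-d}\operatorname{vol}E_0.\tag{1}$$

Otherwise it rejects. The stage is well defined whatever the readings are. Indeed, the initial tests ensure that $P$ has non-empty interior, and each intersection retains a neighborhood of the interior point $c$ or $q$.

**4) Epochs.** The agents keep a stack of states. Its bottom entry has depth 0, is never removed, and is given by

$$o=(0,2R^3),\qquad A=\tfrac1{2d}\operatorname{diag}(R,\dots,R,R^3),\qquad t=t_0:=3R^3.$$

Let $\hat x$ be the $x$-part of the center of the entry at depth $4\ell$, or $0$ if there is no such entry. Put $\varepsilon_0=4R^3\rho^{1-4\ell}$. The following iteration is performed $8\ell$ times.

- Run a stage from the top entry, whose depth we call $j$.
- If the stage accepts with level $t'$ and $j\ge4\ell$, read $G(\hat x,t')/(3^{j-4\ell}\varepsilon_0)$. Turn the acceptance into a rejection unless this reading lies in $[-3/2,3/2]$.
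- On acceptance, push the returned state. On rejection, remove the top entry unless $j=0$.

The epoch outputs $\hat x$. The iterate $x_k^i$ is the output of the last epoch completed by round $k$, and is $0$ before the first one ends.

A step uses $O(\log d)$ batches of $O(d)$ readings, and an epoch has at most $8\ell S=O(d\log R)$ steps. Epochs are padded to a deterministic length of

$$O\big(d\log d\,(d\log(dn)+\Delta)\log R\big)\ \text{rounds}.\tag{2}$$

### B. Convergence Analysis

We begin with consensus and privacy. The *view* of a coalition consists of its members' costs, their random choices, and all bits they send or receive over the infinite run. All agents are assumed to follow the method.

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *We have $x_k^1=\dots=x_k^n$ for all $k$. The law of this sequence depends on the costs only through $f$.*
2. *Let $\mathcal C\subsetneq\mathcal V$ be such that the graph induced on $\mathcal V\setminus\mathcal C$ is weakly connected. If two instances have the same sum $f$ and the same $f_i$ for $i\in\mathcal C$, then the view of $\mathcal C$ has exactly the same law in both.*

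*Proof.* Every decision is a function of broadcast data, so the agents agree. Given the earlier broadcasts, Lemma 2 shows that the law of the next sum depends only on $f$. This proves part 1.

For part 2, let $\mathcal H=\mathcal V\setminus\mathcal C$ and consider one summation. The pads on links inside $\mathcal H$ contribute to $(w_i)_{i\in\mathcal H}$ through a homomorphism into the zero-sum subgroup of $\mathbb T_M^{\mathcal H}$. This homomorphism is onto, as one sees by removing the leaves of a spanning tree one at a time.

Hence, given all quantized values and the pads on links meeting $\mathcal C$, the vector $(w_i)_{i\in\mathcal H}$ is uniform subject to its sum. That sum is determined by those pads and by $\sum_{i\in\mathcal H}\mathcal Q(s_i)$. By Lemma 2, the law of the latter depends only on the earlier broadcasts and on $\sum_{i\in\mathcal H}f_i$.

All tree messages are functions of the $w_i$. The conditional law of the new part of the view is therefore the same in both instances. The other broadcasts of agent 1 are independent of the costs. By induction, all finite initial parts of the view have equal laws, and so does the whole view. $\square$

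In Lemmas 3–6, both assumptions hold and we consider one epoch with

$$R\ge H:=\max\{m+1,\ D+1,\ \|x^\star\|\}.$$

Then $|F|\le R^3$ on $[-R,R]^m$. Let $F^\star$ be the minimum of $F$ on this box.

Every quantity that is read satisfies $|v|\le V$, even after errors. To see this, note that $|G|\le4R^3$ on $C_{t_0}$. The radius $h$ starts at $R^3/(2d)$, and the check $E\subseteq\rho E'$ lets it fall by at most a factor $\rho$ per step. The additional reading of an iteration concerns a quantity of size at most $\rho^{4\ell}$.

Call a reading *correct* if $|\hat v-v|\le\gamma$, or if $\hat v=\infty$ and $|v|>1/\gamma$.

**Lemma 3.** *Given the past, a reading is correct with probability at least $1-\gamma$.*

*Proof.* Put $s=\gamma v/4$ and $\beta=\gamma^2/4$. Since $M\ge n/\beta^3$, Lemma 2 shows that, except with probability $\beta$,

$$|Y-s|_{\mathbb T}\le\beta\qquad\text{and}\qquad|Y'-\theta s|_{\mathbb T}\le\beta.$$

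On this event, write $s=Y+j+e$ with $j\in\mathbb Z$ and $|e|\le\beta$. If $j=0$, then $|Y'-\theta Y|_{\mathbb T}\le2\beta$, so the reading is finite and within $4\beta/\gamma=\gamma$ of $v$.

If $j\neq0$, then $|s|>1/4$, so the reading $\infty$ is correct. A finite reading would require $|\theta j|_{\mathbb T}\le4\beta$. The integer $j$ is determined by $Y$, which is independent of $\theta$, and $|j|\le V$. Given $Y$, the number $\theta j$ is thus uniform on a subgroup of $\mathbb R/\mathbb Z$ of order at least $\Lambda/V=1/\beta$. It lies in an arc of length $8\beta$ with probability at most $9\beta$. The total error probability is at most $10\beta\le\gamma$. $\square$

Call a state *good* if

$$2dE\subseteq K_t\subseteq\rho E.$$

The bottom state is good, because $K_{t_0}$ contains $[-R,R]^m\times[R^3,3R^3]$ and $C_{t_0}\subseteq2d\sqrt{m+9}\,E$. The next lemma is the main step. Its first part holds even when the input state was produced by earlier errors.

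**Lemma 4.** *Given the past, with probability at least $1-d^{-9}$, a stage has both of the following properties.*

1. *If it accepts, the returned state is good.*
2. *If its input state is good, it accepts.*

*Proof.* Suppose that all readings are correct and that every draw $\omega$ satisfies (5) below. We bound the probability of the contrary at the end.

Write $K=K_t\cap U$ for the current level $t$. A point that tests in belongs to $K$. If the initial tests pass, the convex hull of the tested points contains $E$, so

$$E\subseteq K\subseteq P\subseteq\bar\rho E.\tag{3}$$

We show that every completed step preserves (3) and multiplies $\operatorname{vol}P$ by at most $2^{-1/4}$.

*Accuracy of the tests.* In frame coordinates, let $\phi(a)=\inf\{r>0:a/r\in K\}$. By (3), $\phi$ is convex and 1-Lipschitz, and $\|a\|/\bar\rho\le\phi(a)\le\|a\|$.

If the center check in (a) passes, then $G(o)\ge-3\rho h$. For $y\in\bar\rho E$, the point $y'=o-(y-o)/\bar\rho$ lies in $E$, so $G(y')\le0$. Since $o=(y+\bar\rho y')/(1+\bar\rho)$, convexity gives

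$$G(y)/h\ge-3\rho(1+\bar\rho)\ge-1/\gamma.$$

If $y$ has frame coordinates $a$ with $\phi(a)\le1-2\gamma$, then $y$ and $y-2\gamma he_d$ both belong to $K$. Hence $G(y)/h\le-2\gamma$, and $y$ tests in. We have shown

$$\text{in}\ \Rightarrow\ \phi(a)\le1,\qquad\text{out}\ \Rightarrow\ \phi(a)>1-2\gamma.\tag{4}$$

*Recentering.* In case (b), the hull of the tested points lies in $K$ and contains $2dE'$. Thus $t'\le t$ and $2dE'\subseteq K_{t'}\cap U$. Lemma 1(1) gives $E\subseteq P\subseteq\rho E'$, so (b) does not reject and (3) is preserved. The new level exceeds the last coordinate of $c$ by $\|\Sigma^{1/2}e_d\|/(10d)$. Lemma 1(2) gives the volume reduction.

*Cutting.* In case (c), by (4), every bisection interval $[r_-,r_+]$ satisfies $(1-2\gamma)r_-\le\phi(a)\le r_+$. Hence $0\le\hat\phi(a)-\phi(a)\le6\bar\rho\gamma$.

Let $D_j^+$ and $D_j^-$ be the forward and backward difference quotients of $\phi$ at $u$, with step $\mu$ in coordinate $j$. The differences $D_j^+-D_j^-$ are non-negative. Their sum over all values of $\omega_j$ telescopes to at most 2, so each has expectation at most $2\delta^3$. By Markov's inequality,

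$$\sum_{j=1}^d(D_j^+-D_j^-)\le\delta\tag{5}$$

fails with probability at most $2d\delta^2\le\delta$.

Take $\zeta\in\partial\phi(u)$. Since $D_j^-\le\zeta_j\le D_j^+$, (5) gives

$$\|g-\zeta\|\le\delta+6d\bar\rho\gamma/\mu\le2\delta.$$

Moreover, $\|\zeta\|\le1$, $\|u-q\|\le\delta$ and $\phi(q)>1-2\gamma$. For every $a\in K$,

$$\langle\zeta,a-q\rangle\le\phi(a)-\phi(u)+\delta\le2\gamma+2\delta\le3\delta.$$

As $\|a-q\|\le2\bar\rho$, it follows that $\langle g,a-q\rangle\le5\bar\rho\delta$. The cut therefore retains $K$.

Next, $u\ne0$ and $\langle\zeta,u\rangle\ge\phi(u)\ge\|u\|/\bar\rho$. Hence $\|g\|\ge1/(2\bar\rho)$. Let $\sigma$ be the standard deviation of $\langle g,\cdot\rangle$ on $P$. Since $P$ contains the unit ball of the frame, comparing widths in Lemma 1(1) gives

$$\sigma\ge\frac{\|g\|}{d+1}\ge\frac1{3d\bar\rho}\ge50\bar\rho\delta.$$

Also, $\langle g,q\rangle$ exceeds the mean of $\langle g,\cdot\rangle$ by at most $\sigma/10$. The threshold of the cut thus exceeds this mean by at most $\sigma/5$, and Lemma 1(2) gives the volume reduction.

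*Part 1.* After $S$ completed steps,

$$\operatorname{vol}E\le\operatorname{vol}P\le2^{-S/4}\bar\rho^d\operatorname{vol}E_0\le\rho^{-d}\operatorname{vol}E_0.$$

So the second condition in (1) holds, and at least one recentering has occurred. The last recentering gives $2dE\subseteq K_t\cap U\subseteq\rho E$. If the stage accepts, the convex set $K_t$ meets $U$ but not its boundary. Therefore $K_t\subseteq U$, and the returned state is good.

*Part 2.* If the input is good, then $K_t\subseteq\rho E_0\subseteq U$. Hence $K=K_t$ throughout, and every state adopted in the stage is good. Comparing vertical segments with $2dE$ and $\rho E$ shows that $G(y)/h\in[-2\rho,-1]$ at the initial test points, and that $G(o)/h\in[-\rho,0]$ at every center. All these checks therefore pass. Finally, $E\subseteq\rho E_0$ implies $\rho E\subseteq\rho^2E_0\subseteq\operatorname{int}U$, so the stage accepts.

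A stage has $O(C_0d^2\log^2d)$ readings and at most $S$ draws. A union bound over the first incorrect reading or violation of (5) gives failure probability at most $O(C_0d^2\log^2d)\gamma+S\delta\le d^{-9}$. $\square$

**Lemma 5.** *With probability at least $1-R^{-8}$, the output of the epoch satisfies*

$$F(\hat x)-F^\star\le R^{-3}.\tag{6}$$

*Proof.* Consider a good state at depth $j$. By (1), $\operatorname{vol}K_t\le\rho^{d(1-j)}\operatorname{vol}K_{t_0}$. On the other hand, $K_t$ contains the copy of $K_{t_0}$ contracted toward a lowest point by the factor $(t-F^\star)/(t_0-F^\star)$. Therefore

$$0\le t-F^\star\le4R^3\rho^{1-j}.\tag{7}$$

Call an entry at depth $j$ *sound* if its state is good and, when $j\ge4\ell$,

$$F(\hat x)-F^\star\le3^{j-4\ell}\varepsilon_0.$$

For $j=4\ell$, this inequality follows from goodness and (7). The soundness of an entry does not change while it remains on the stack.

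Call an iteration *faulty* if a conclusion of Lemma 4 fails or its additional reading is incorrect. Given the past, this has probability at most $d^{-9}+\gamma\le d^{-8}$.

An iteration that is not faulty either pushes a sound entry or removes an unsound one. For $j<4\ell$, or when the stage itself rejects, this follows from Lemma 4. Suppose instead that $j\ge4\ell$ and the stage accepts. The returned state is good, and (7) gives $0\le t'-F^\star\le\varepsilon_0$. If the top entry is sound, the additional quantity lies in $[-1,1]$, so its check passes. Whenever this check passes, the quantity is at most 2, and

$$F(\hat x)-F^\star\le(2\cdot3^{j-4\ell}+1)\varepsilon_0\le3^{j+1-4\ell}\varepsilon_0.$$

The pushed entry is then sound.

Let $\Phi$ be the number of sound entries minus the number of unsound entries, excluding the bottom one. A faulty iteration lowers $\Phi$ by at most one, and every other iteration raises it by one. The probability of more than $2\ell$ faulty iterations is at most $2^{8\ell}d^{-16\ell}\le R^{-8}$.

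Outside this event, the final value of $\Phi$ is at least $4\ell$. Some entry at a depth between $4\ell$ and $8\ell$ is then sound, and

$$F(\hat x)-F^\star\le3^{4\ell}\varepsilon_0=120d^3R^3(10d^3)^{-4\ell}\le R^{-3}.\qquad\square$$

We now remove the shared multipliers by the argument of [21].

**Lemma 6.** *There is a list of multiplier sequences, depending only on $(m,n,\ell)$, such that a uniform choice from the list gives (6) with probability at least $1-R^{-6}$. Agent 1 can broadcast its choice within the budget (2).*

*Proof.* A reading takes at most $M+1$ values. Choose an integer $B=O(d^2\log d\,\log(dn)\log R)$ that bounds both the number of summations and the number of bits needed to record all readings and draws in the epoch. These records determine every pair $(y,h)$ that is read, as well as the output. The possible pairs and the possible outputs thus form two sets of size at most $Z=2^{O(B)}$, independent of the costs and the multipliers.

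For a fixed multiplier sequence, Lemma 2 shows that the law of the output depends only on the table of numbers $\gamma G(y)/(4h)$ modulo $\Lambda$. Rounding this table to a grid of spacing $1/(BM^2R^8)$ changes the law by at most $R^{-8}$ in total variation. There are at most

$$W=(2\Lambda BM^2R^8)^Z$$

pairs consisting of a rounded table and a set of outputs.

Draw $\lceil R^{16}\ln W\rceil$ independent multiplier sequences. By Hoeffding's inequality and a union bound, some such list has the following property for all these pairs: the average probability of the output set exceeds its probability under independent multipliers by at most $R^{-8}$. Fix such a list.

Apply this property to the set of outputs violating (6). Lemma 5 and the two rounding errors give failure probability at most $4R^{-8}\le R^{-6}$. Since $\log\Lambda=O(B)$, an index into the list has $O(B)$ bits. $\square$

From now on, the method uses these lists. Theorem 1 is unaffected, since its proof holds for every multiplier sequence. We can now state the main result.

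**Theorem 2.** *Let Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, with*

$$\tau=C\,m\log(2m)\big(m\log(2mn)+\Delta\big),\qquad H=\max\{m+1,D+1,\|x^\star\|\},$$

*every agent $i$ satisfies the following.*

1. *The sequence $\{x_k^i\}$ converges to $x^\star$ with probability 1 and in mean square.*
2. *For all $k\ge\tau\ln H$,*
$$\mathbf E[f(x_k^i)]-f^\star\le3e^{-k/\tau}.$$
3. *With probability 1, $f(x_k^i)-f^\star\le2e^{-k/\tau}$ for all sufficiently large $k$.*

*Proof.* By (2), we may choose $C$ so that each epoch lasts at most $(\tau/4)\ln R$ rounds. Let $k\ge\tau\ln H$, and let $\ell$ be the last completed epoch. The epochs $1,2,\dots,2\ell$ together last less than $\tau\ell\ln d$ rounds, and epoch $2\ell$ is unfinished. Hence

$$R=d^\ell>e^{k/\tau}\ge H.$$

When (6) holds, comparison with $x^\star$ gives

$$f(\hat x)+R^{-2}\|\hat x\|\le f^\star+R^{-2}\|x^\star\|+R^{-3}.$$

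Thus $\hat x$ belongs to

$$\mathcal X_R=\{x:\ f(x)\le f^\star+2/R,\ \ \|x\|\le\|x^\star\|+1/R\}.$$

These compact sets decrease to $\{x^\star\}$ as $R\to\infty$, because the minimizer of least norm is unique. Their diameters therefore tend to zero.

The failure probabilities $R^{-6}$ are summable over the epochs. By the Borel–Cantelli lemma, with probability 1, all but finitely many outputs lie in their sets $\mathcal X_R$. This proves almost sure convergence and part 3.

Every output lies in $[-R,R]^m$, so $\|\hat x-x^\star\|\le2R^2$ and $f(\hat x)-f^\star\le2R^3$. Consequently,

$$\mathbf E\|\hat x-x^\star\|^2\le(\operatorname{diam}\mathcal X_R)^2+4R^{-2}\to0,\qquad\mathbf E[f(\hat x)]-f^\star\le\frac2R+\frac2{R^3}\le\frac3R.$$

This completes parts 1 and 2. $\square$

**Corollary 1.** *Suppose also that $f(x)-f^\star\ge\chi\|x-x^\star\|^2$ near $x^\star$ for some $\chi>0$. Then, with probability 1, $\|x_k^i-x^\star\|\le\sqrt{2/\chi}\,e^{-k/(2\tau)}$ for all sufficiently large $k$.*

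*Proof.* Combine parts 1 and 3 of Theorem 2. $\square$

**Remark 1.** An expected gap $\varepsilon\le1$ costs $O(m^2\log(2m)\log(H/\varepsilon))$ evaluations per agent. At high accuracy this is the order of Protasov's centralized bound [11], although each evaluation leads to only $O(\log(2mn))$ bits on a link.

**Remark 2.** The method needs much more local computation and memory than that of [1]. It computes moments of polytopes, and the lists in Lemma 6 are obtained by an existence argument. It also uses agent labels and spanning trees. Our bounds concern rounds, function values and communicated bits.

## IV. A Worst-Case Example

We show that the term $m^2$ in $\tau$ is necessary even under the assumptions of [1], and without any privacy requirement.

**Theorem 3.** *Fix $m,n\ge2$. Suppose that, for each $\varepsilon>0$, a randomized distributed algorithm uses at most $N=\varepsilon^{-o(1)}$ evaluations, possibly with shared randomness. Suppose it returns an $\varepsilon$-optimal point with probability at least $1/2$ whenever all $f_i$ are 1-Lipschitz and $f$ is convex with a minimizer in $\mathbb B$. If everything that some fixed agent receives is encoded by $B$ bits, then, for all sufficiently small $\varepsilon$,*

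$$B\ge\frac{m^2}{200}\log_2\frac1\varepsilon.$$

*Proof.* Call this agent 2, and give zero cost to all agents other than 1 and 2. In this proof, implied constants may depend on $m$, and $\varepsilon\to0$. Put

$$p=\lfloor m/2\rfloor,\qquad\eta=\varepsilon^{1/10},\qquad\alpha=\eta^{1/(2p^2)},\qquad\beta=\alpha^p.$$

*The global cost.* Write $x=(u,w)\in\mathbb R^p\times\mathbb R^{m-p}$. Draw the entries of $W\in\mathbb R^{(m-p)\times p}$, $a\in\mathbb R^{m-p}$ and $b\in\mathbb R^p$ independently and uniformly from $[0,m^{-2}]$. For $1\le j\le p$, define

$$\Psi_0=\max\{\|w-Wu-a\|_\infty,\ \|u\|_\infty-1\},\qquad\Psi_j=\max\{\Psi_{j-1},\ \eta\beta^{j-1}|u_j-b_j|\}.$$

Where $\Psi_p>\Psi_{j-1}$, we have $\|u\|_\infty\le2$ and $\Psi_p\le3\eta\beta^{j-1}$. An $O(\eta^2)$-neighborhood of this set therefore lies in

$$\Omega_j=\{x:\ \|u\|_\infty\le3,\ \ \|w-Wu-a\|_\infty\le4\eta,\ \ |u_l-b_l|\le4\beta\text{ for all }l<j\}.$$

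Let $\tilde\Psi_j$ be the convolution of $\Psi_j$ with a standard mollifier of radius $\eta^2$. The function $\psi=\tilde\Psi_p-\tilde\Psi_0$ is supported in a fixed ball, takes values in $[0,3\eta]$, and has third derivatives of size $O(\eta^{-4})$.

Let $\{B_\nu\}$ be the tensor-product cubic B-splines centered at the points $\nu\in\eta^7\mathbb Z^m$. They form a partition of unity, and at most $4^m$ of them are non-zero at any point. Put $\bar\psi=\sum_\nu\psi(\nu)B_\nu$.

The first and second partial derivatives of such a spline are convex combinations of the corresponding difference quotients of its nearby coefficients. Hence $|\bar\psi-\psi|=O(\eta^7)$ and $\|\nabla^2\bar\psi-\nabla^2\psi\|=O(\eta^3)$. Both errors vanish outside a fixed ball, so

$$f=\eta^8\big(\tilde\Psi_0+\bar\psi+\eta^2\sqrt{1+\|x\|^2}\big)$$

is convex for small $\eta$.

Comparison with $x^\circ=(b,Wb+a)$ shows that every $\varepsilon$-optimal point has $\Psi_p=O(\eta^2)$. Such a point satisfies $\|u-b\|_\infty=O(\eta\beta^{1-p})=o(\alpha)$ and is within $o(1)$ of $x^\circ$. As $f$ is coercive and $\|x^\circ\|\le2m^{-3/2}<1$, it has a minimizer in $\mathbb B$.

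*Two ways to split it.* Let $\varphi=\sum_\nu r_\nu B_\nu$, with independent $r_\nu$ uniform on $[-\eta^8,\eta^8]$. Consider

$$\text{(I)}\ \ f_2=\varphi,\qquad\qquad\text{(II)}\ \ f_2=\varphi+\eta^8\bar\psi,$$

with $f_1=f-f_2$ in both cases. All these costs are $O(\eta)$-Lipschitz, so the instances are admissible.

Given $(W,a,b)$, the laws of a coefficient of $f_2$ in the two cases differ by $O(\eta)$ in total variation. A run accesses at most $4^mN$ coefficients. Coupling them as they are first accessed shows that the two runs agree with probability $1-o(1)$.

Let $\mathcal A$ be the event that agent 2 queries $p$ points satisfying $\|w-Wu-a\|_\infty\le4\eta$ whose vectors $(u_1,\dots,u_{p-1},1)$ form a matrix with determinant at least $\beta$ in absolute value.

*The event is likely.* In case (II), only $f_2$ depends on $b$. For each $j$, consider the auxiliary run in which $\Psi_p$ is replaced by $\Psi_{j-1}$ in the definition of $f_2$, with $f_1$ unchanged. This run is independent of $b_j$. Except with probability $O(N\alpha)=o(1)$, all its queries and its output satisfy $|u_j-b_j|>\alpha$.

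The true run agrees with this auxiliary run up to and including the choice of agent 2's first query in $\Omega_j$. If there is no such query, they agree to the end. Outside an event of probability $o(1)$, success therefore forces agent 2 to query $\Omega_p$, and hence every $\Omega_j$. Moreover, its first query in $\Omega_j$ has $|u_j-b_j|>\alpha$.

Form the matrix from these $p$ queries, and subtract $b_l$ times the last column from column $l$ for each $l<p$. All entries are bounded, and those below the diagonal are $O(\beta)$. The first $p-1$ diagonal entries exceed $\alpha$ in absolute value, and the last equals 1. The determinant thus has absolute value at least $\alpha^{p-1}-O(\beta)\ge\beta$. Hence $\mathbf P(\mathcal A)\ge1/2-o(1)$ in case (II), and by the coupling also in case (I).

*The event needs many bits.* In case (I), fix $\varphi$ and the algorithm's randomness. The received bits determine the queries of agent 2. There are therefore at most $2^BN^p$ possible $p$-tuples of queries, and this collection is independent of $(W,a)$.

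Fix a tuple satisfying the determinant condition, and condition on the last column of $W$. For the tuple to witness $\mathcal A$, the remaining $p$ entries in each row of $(W,a)$ must lie in a set of volume at most $(8\eta)^p/\beta$. Since $\beta\ge\eta^{p/2}$ and $p(m-p)\ge m^2/5$,

$$\tfrac12-o(1)\le\mathbf P(\mathcal A)\le2^BN^p\,O\big(\eta^{p(m-p)/2}\big)\le2^B\varepsilon^{m^2/100-o(1)}.$$

Taking logarithms proves the claim. $\square$

**Remark 3.** An agent with $r$ in-neighbors receives $rk$ bits in $k$ rounds. Suppose a method in our model has expected gap $O(e^{-k/\tau'})$ uniformly over the class in Theorem 3. Markov's inequality and the theorem then give $\tau'\ge m^2/(200r)$. Thus $\tau$ is optimal within a factor $O(\log(2m)\log(2mn))$ on every graph that has $\Delta=O(m)$ and an agent of bounded in-degree.

## V. Conclusions

A convex Lipschitz sum of arbitrary local costs can be minimized exactly and at a geometric rate over any strongly connected directed graph, using function values and one-bit messages. This can be done without revealing anything beyond the sum to a coalition whose removal leaves the network connected. The time constant is quadratic in the dimension up to logarithms, and this order cannot be improved in general. We have not determined the optimal logarithmic factors or the optimal dependence on large diameters, and we do not give an implementation with polynomial local computation.
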